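\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{defin}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\begin{document}

\title{\textsc{How Strong Level-$k$ Thinking Refines\\ Level-$k$ Thinking in the Normal Form}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schipper and Zhou (2024) show that, under full-support first-level beliefs, every outcome of strong level-$k$ thinking is an outcome of level-$k$ thinking in the normal form. We determine this refinement exactly in finite games with perfect recall. It holds for strategies, and without full support. Under full support we prove more. For payoffs outside a closed null set, the strong level-$k$ strategies are precisely those found in the normal form by responding lexicographically to levels $k-1,\dots,0$. A limit version of this identity holds for all payoffs. If the game tree lets some player observe something about others before making a choice, then for an open set of payoffs the refinement is strict in outcomes at every level $k\geq 3$. In all other trees the two concepts coincide. Without moves of nature, generic payoffs leave a single outcome at each level, and with perfect information it is eventually a Nash equilibrium outcome.
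\newline\newline
\noindent\textbf{JEL-Classification:} C72, D91.
\end{abstract}

\section{Introduction}

A player who thinks one step ahead of her opponent must still decide what to do when he surprises her. Take an incumbent who is sure that a rival will stay out of her market. Asked for her strategy in advance, she finds all reactions to entry equally good. Faced with entry, she has to form a new opinion of the rival, and some reactions are now better than others.

Level-$k$ thinking (Stahl and Wilson, 1994, Nagel, 1995), applied to the normal form, sees only the first situation. Schipper and Zhou (2024) introduce \emph{strong} level-$k$ thinking to deal with the second. In the spirit of best rationalization (Battigalli, 1996), a surprised player moves down to the highest level that explains what she has seen. Their central result, Proposition~4, compares the strong level-$k$ profiles $\bar L^k$ with the normal-form level-$k$ profiles $L^k$. In a finite game with perfect recall and consistent full-support first-level beliefs, the outcomes satisfy
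\[
Z(\bar L^k)\subseteq Z(L^k)\qquad\text{for all }k\geq 1 .
\]
They raise the same question for strategies but state their result for outcomes only. An inclusion also leaves open what is removed, and in which games.

We answer these questions. Theorem~\ref{strategies} gives $\bar L^k_i\subseteq L^k_i$ for every player and all consistent first-level beliefs. The other results assume full support.

Theorem~\ref{strict} identifies the game trees in which the refinement can be strict. They are exactly those in which some player can learn something about the moves of others before a choice of her own.

Theorem~\ref{identity}, our main result, replaces the inclusion by an identity. For generic payoffs, a strong level-$k$ player acts like a normal-form player who best responds to a belief supported on all of level $k-1$, breaks ties by level $k-2$, and continues in this way down to her first-level belief. The theorem allows any number of players, imperfect information and moves of nature. A limit version covers nongeneric payoffs.

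Without moves of nature, generic payoffs leave one plan per player and level (Proposition~\ref{plan}). If information is also perfect, these plans form a Nash equilibrium in admissible strategies from some level on. Every pure equilibrium of this kind arises from some first-level beliefs (Theorem~\ref{nash}). In such games normal-form level-$k$ thinking may exclude nothing at any level $k\geq3$.

Apart from Schipper and Zhou (2024), the closest work concerns the cognitive hierarchy model of Camerer, Ho, and Chong (2004). Lin and Palfrey (2024) extend it to the extensive form, Battigalli (2026) shows that the extension is normal-form invariant, and Liu (2024) relates it generically to $\Delta$-rationalizability. In that model every player gives positive weight to a fully mixing level~$0$, so nobody is ever surprised. Surprises are the issue here.

Our tools come from the literature on refinements. Lexicographic beliefs are due to Blume, Brandenburger, and Dekel (1991), and Stahl (1995) uses them to characterize iterated admissibility. That caution in the normal form yields rationality in the tree goes back to van Damme (1984) and Kohlberg and Mertens (1986); see also Shimoji (2004). The converse by means of a small change in payoffs is modeled on the comparison of sequential and perfect equilibrium by Kreps and Wilson (1982) and Blume and Zame (1994).

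Convergence to equilibrium under perfect information is known for other processes. Kukushkin (2002) and Le Roux and Pauly (2020) study players who change actions only along the path they newly induce, and Xu (2016) studies best responses in continuous time. Le Roux and Pauly bound the length of their synchronous process by $2^n$ in a tree with $n$ decision nodes. The general bound in Theorem~\ref{nash} is the analogue for strong level-$k$ thinking, in which players also revise actions off that path.

Section~\ref{normal} defines the two normal-form procedures. Section~\ref{extensive} compares them with strong level-$k$ thinking, and Section~\ref{closing} concludes. The appendix contains the proofs.

\section{Two Procedures in the Normal Form}\label{normal}

There is a finite set $N$ of players. Player $i$ has a finite set $S_i$ of strategies, and $U_i(s_i,\mu)$ is her expected utility under a belief $\mu\in\Delta(S_{-i})$. Beliefs may be correlated. We identify a profile $s_{-i}$ with the belief that is certain of it. For nonempty $Y\subseteq S_{-i}$, let $BR_i(Y)$ be the set of best responses to beliefs in $\Delta(Y)$. We fix first-level beliefs $\beta^1_i\in\Delta(S_{-i})$, which stand for level~$0$, and suppress them in the notation.

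\begin{defin}[Normal-Form Level-$k$ Thinking]
Let $L^1_i$ be the set of best responses to $\beta^1_i$, and let $L^k_i=BR_i(L^{k-1}_{-i})$ for $k\geq2$.
\end{defin}

This procedure forgets all levels below $k-1$. The next one keeps them for breaking ties. A \emph{list} for player $i$ is a sequence $X=(X^1,\dots,X^{k-1})$ of nonempty subsets of $S_{-i}$. For $k=1$ it has no entries. A strategy is a \emph{lexicographic best response} to $X$ if, for some beliefs $\mu^\ell$ with support exactly $X^\ell$, it maximizes
\[
\bigl(U_i(\cdot,\mu^{k-1}),\dots,U_i(\cdot,\mu^1),U_i(\cdot,\beta^1_i)\bigr)
\]
over $S_i$ in the lexicographic order.

\begin{defin}[Lexicographic Level-$k$ Thinking]
For $k\geq1$, let $\Lambda^k_i$ be the set of lexicographic best responses to $(\Lambda^1_{-i},\dots,\Lambda^{k-1}_{-i})$.
\end{defin}

We note three properties. First, $\Lambda^1_i=L^1_i$, and by induction $\emptyset\neq\Lambda^k_i\subseteq L^k_i$.

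Second, if $\beta^1_i$ has full support, every strategy in $\Lambda^k_i$ is \emph{admissible}: no mixed strategy weakly dominates it. A dominating mixture would have a lexicographically larger vector of utilities, and so would some strategy in its support.

Third, merging duplicate strategies does not affect the procedure, provided their first-level probabilities are added up.

\section{Strong Level-$k$ Thinking}\label{extensive}

We use the model of Schipper and Zhou (2024). A game is finite, has perfect recall, and may have simultaneous moves. Its set of terminal histories is $Z$, and player $i$ has utility $u_i\in\mathbb R^Z$. A profile $s$ induces $z(s)\in Z$, and $Z(Y)=\{z(s):s\in Y\}$. Nature, if present, counts as a player with constant utility. By the \emph{payoffs} we mean the utilities of the other players, and by the \emph{tree} we mean the game without its payoffs.

Let $I$ be an information set of player $i$. A strategy $s_i$ \emph{reaches} $I$ if the play of $(s_i,s_{-i})$ passes through $I$ for some $s_{-i}$. The set of such strategies is $S_i(I)$, and $S_{-i}(I)$ is defined symmetrically. Perfect recall has the following standard consequences.
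\begin{itemize}
\item Precedence $\prec$ makes the information sets of $i$ a forest, and $I\prec J$ implies $S_{-i}(J)\subseteq S_{-i}(I)$.
\item $S_i(I)$ consists of the strategies that move toward $I$ at every predecessor of $I$.
\item The play of $s$ passes through $I$ if and only if $s\in S_i(I)\times S_{-i}(I)$.
\end{itemize}
Write $\mu_I$ for $\mu$ conditioned on $S_{-i}(I)$, when this event has positive probability.

A \emph{belief system} $\bar\beta_i$ specifies $\bar\beta_i(I)\in\Delta(S_{-i}(I))$ at each $I$, with $\bar\beta_i(J)=\bar\beta_i(I)_J$ whenever $I\prec J$ and the right side is defined. A strategy is \emph{rational at $I$} if it does not reach $I$ or maximizes $U_i(\cdot,\bar\beta_i(I))$ over $S_i(I)$. We fix first-level belief systems $\bar\beta^1_i$. Throughout, they are \emph{consistent} with $\beta^1_i$, meaning that $\bar\beta^1_i(I)=(\beta^1_i)_I$ whenever the right side is defined.

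Given a list $X$, let $\ell(I)$ be the largest $\ell$ such that $X^\ell$ meets $S_{-i}(I)$, and let $\ell(I)=0$ if there is none. A belief system \emph{follows} $X$ if
\[
\bar\beta_i(I)\bigl(X^{\ell(I)}\bigr)=1\ \text{ when }\ell(I)\geq1,\qquad
\bar\beta_i(I)=\bar\beta^1_i(I)\ \text{ when }\ell(I)=0 .
\]
A \emph{strong best response} to $X$ is a strategy that is rational at all information sets under some belief system that follows $X$. In these terms, Definition~3 of Schipper and Zhou (2024) reads as follows.

\begin{defin}[Strong Level-$k$ Thinking]
For $k\geq1$, let $\bar L^k_i$ be the set of strong best responses to $(\bar L^1_{-i},\dots,\bar L^{k-1}_{-i})$.
\end{defin}

\subsection{Strong versus Normal-Form Level-$k$ Thinking}

\begin{thm}[Refinement in strategies]\label{strategies}
In every finite game with perfect recall, and for all consistent first-level beliefs,
\[
\emptyset\neq\bar L^k_i\subseteq L^k_i\qquad\text{for all $i$ and all }k\geq1 .
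\]
More precisely, $\bar L^k_i\subseteq BR_i(\bar L^{k-1}_{-i})\subseteq L^k_i$ for $k\geq2$.
\end{thm}

Applying $Z(\cdot)$ gives Proposition~4 of Schipper and Zhou (2024). The idea of looking at a player's first information sets is theirs. Their induction also uses an inclusion between the outcomes that a player can reach by deviating. This does not follow from an inclusion of outcomes alone, but it does follow from Theorem~\ref{strategies}.

\begin{rem}\label{infinite}
Theorem~\ref{strategies} remains true when plays may be infinite, provided that each action set and each information set is finite, utilities are continuous in the product topology, and beliefs are Borel measures. This covers discounted repetitions of a finite game.
\end{rem}

The gap between the two concepts can be as large as possible.

\begin{ex}[Entry]\label{entry}
Player 1 chooses Out, with payoffs $(2,0)$, or In. After In, player 2 chooses Fight, with payoffs $(0,1)$, or Yield, with payoffs $(3,0)$. First-level beliefs are uniform. Then $\bar L^k=\{(\text{Out},\text{Fight})\}$ for every $k$. In the normal form, player 2 is indifferent at level 2, so player 1 may believe anything at level 3. Hence $L^k=S_1\times S_2$ for all $k\geq3$.
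\end{ex}

A gap of this kind can occur in every tree in which something is observed. Call a tree \emph{static} if $S_{-i}(I)=S_{-i}$ for every player $i$ other than nature and each of her information sets $I$ with at least two actions.

\begin{thm}[When the refinement is strict]\label{strict}
Fix a finite tree with perfect recall and full-support first-level beliefs.
\begin{enumerate}
\item[(a)] If the tree is static, then $\bar L^k=L^k$ for all payoffs and all $k$.
\item[(b)] Otherwise there is a nonempty open set of payoffs for which $Z(\bar L^k)\subsetneq Z(L^k)$ at every level $k\geq3$.
\end{enumerate}
\end{thm}

\subsection{Strong versus Lexicographic Level-$k$ Thinking}

Which normal-form level-$k$ strategies survive? In Example~\ref{entry}, player 2 would also choose Fight if she ignored the tree and let her first-level belief break the tie against Out. This is a general fact.

\begin{thm}[The refinement as an identity]\label{identity}
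Fix a finite tree with perfect recall and full-support first-level beliefs.
\begin{enumerate}
\item[(a)] For all payoffs, all $i$ and all $k$, a strategy $s_i$ belongs to $\bar L^k_i$ if and only if every neighborhood of $u_i$ in $\mathbb R^Z$ contains a utility function under which $s_i$ is a lexicographic best response to $(\bar L^1_{-i},\dots,\bar L^{k-1}_{-i})$. The list is that of the unperturbed game.
\item[(b)] There is a closed set of payoffs of Lebesgue measure zero outside of which
\[
\bar L^k_i=\Lambda^k_i\qquad\text{for all $i$ and all }k\geq1 .
\]
\end{enumerate}
\end{thm}

One exceptional set serves all levels. Outside it, strong level-$k$ strategies are admissible, and they can be computed from the normal form and the first-level beliefs without knowledge of the tree.

The exceptional set cannot be dropped. Let the players of Example~\ref{entry} move simultaneously. The normal form is unchanged, but now $\bar L^k=L^k$ by Theorem~\ref{strict}(a). So no normal-form procedure agrees with strong level-$k$ thinking in all games.

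The main step of the proof adds a small bonus to the terminal histories that a given strong best response allows. The beliefs at its different information sets can then be merged into one belief per level. On each line in the direction of the bonus, at most one utility function needs the bonus at all.

\subsection{Strong Level-$k$ Thinking versus Cognitive Hierarchy}

We now turn to games without nature and keep full support. A belief $\mu\in\Delta(S_{-i}(I))$ \emph{decides} $I$ if all maximizers of $U_i(\cdot,\mu)$ over $S_i(I)$ take the same action at $I$. Denote that action by $a(I,\mu)$. Call the game \emph{regular} if every $I$ is decided by $\bar\beta^1_i(I)$ and by each $s_{-i}\in S_{-i}(I)$.

Different actions at $I$ lead to disjoint sets of terminal histories. Hence, for given first-level beliefs, all payoffs outside finitely many hyperplanes are regular.

The \emph{plan} $[s_i]$ is the set of strategies that induce the same play as $s_i$ against every $s_{-i}$. In a regular game, put $\sigma^1_i(I)=a(I,\bar\beta^1_i(I))$ and
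\begin{equation}\label{recursion}
\sigma^{k+1}_i(I)=
\begin{cases}
a(I,\sigma^k_{-i})&\text{if }\sigma^k_{-i}\in S_{-i}(I),\\
\sigma^k_i(I)&\text{otherwise.}
\end{cases}
\end{equation}

\begin{prop}\label{plan}
Consider a regular game without nature and with full-support first-level beliefs.
\begin{enumerate}
\item[(a)] $\bar L^k_i=\Lambda^k_i=[\sigma^k_i]$ for all $i$ and $k$. In particular, $Z(\bar L^k)$ is a singleton.
\item[(b)] There is $\varepsilon>0$, independent of $k$, such that $\bar L^k_i$ is the set of best responses to
\[
w_0\beta^1_i+\sum_{\ell=1}^{k-1}w_\ell\,\sigma^\ell_{-i}
\]
whenever the weights are positive, sum to one, and satisfy $w_{\ell-1}\leq\varepsilon w_\ell$ for $1\leq\ell<k$.
\item[(c)] $\bar L^m=L^m$ for all $m\leq k$ if and only if, for all $i$ and $2\leq m\leq k$, the profile $\sigma^{m-1}_{-i}$ reaches every information set of $i$ that has at least two actions and is reached by $\sigma^m_i$.
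\end{enumerate}
\end{prop}

With two players and uniform first-level beliefs, the belief in (b) is that of the cognitive hierarchy model in the normal form. In such regular games, that model therefore reproduces strong level-$k$ thinking once each level is sufficiently more frequent than the one below it.

\subsection{Strong Level-$k$ Thinking versus Nash Equilibrium}

A game has \emph{perfect information} if one player moves at a time and all information sets are singletons. Call a decision node \emph{inner} if another decision node follows it.

\begin{thm}[Refinement to equilibrium]\label{nash}
Consider a regular game with perfect information, no moves of nature, full-support first-level beliefs, and $d\geq1$ inner nodes.
\begin{enumerate}
\item[(a)] From level $2^d$ on, $\sigma^k$ is constant and is a Nash equilibrium in admissible strategies. With two players this holds from level $2d$ on.
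\item[(b)] For every pure Nash equilibrium $s$ in admissible strategies, there are full-support first-level beliefs under which the game is regular and $\bar L^k_i=[s_i]$ for all $i$ and $k$.
\end{enumerate}
\end{thm}

By (b), nothing more can be said about the limiting plans without restricting first-level beliefs. The bound for two players is attained for every $d$.

\begin{ex}[Level $2d$ is needed]
Player 1 either stops, with payoffs $(1,0)$, or moves to one of the nodes $c_0,\dots,c_{d-1}$ of player 2. At $c_0$, player 2 chooses between $(0,1)$ and $(d+2,0)$. At $c_t$ with $t\geq1$, she rejects, with payoffs $(0,1)$, or accepts. If she accepts, player 1 chooses between $(d+1-t,0)$ and $(-1,4)$. With uniform first-level beliefs the game is regular.

At level 1, player 1 picks $c_0$ and player 2 accepts everywhere. For $1\leq t<d$, recursion (\ref{recursion}) has player 1 pick $c_t$ at levels $2t$ and $2t+1$, and has player 2 reject there from level $2t+1$ on. Player 1 stops for the first time at level $2d$.
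\end{ex}

Convergence can fail without perfect information, as the matching pennies game in Example~1 of Schipper and Zhou (2024) shows. It can also fail with moves of nature.

\begin{ex}[A cycle caused by nature]
Player 1 chooses Out, with payoffs $(5,0)$, or In. Player 2 then chooses $B$, with payoffs $(10,1)$, or $A$. After $A$, player 1 chooses Safe, with payoffs $(4,0)$, or Risky, after which nature picks $(6,4)$ or $(0,4)$. Write $O$, $F$ and $R$ for the plans Out, (In, Safe) and (In, Risky). Uniform first-level beliefs give
\[
\begin{array}{c|cccccc}
k&1&2&3&4&5&6\\ \hline
\bar L^k_1&F&O,R&F,R&O,R&O,F,R&O,R\\
\bar L^k_2&A&B&A&A,B&A&A,B
\end{array}
\]
and the last two columns repeat forever. Small changes in the payoffs do not affect the table.
\end{ex}

\section{Closing Remarks}\label{closing}

Schipper and Zhou (2024) propose to measure forward induction by comparing how well the two concepts fit experimental data. Theorem~\ref{strict} and Proposition~\ref{plan}(c) say in which designs the predictions can differ. Theorem~\ref{identity} calls for care in reading the difference. With generic payoffs and full support, a subject who plans once and cautiously breaks ties by lower levels has the same possible strategies as one who revises her opinion during play. Telling them apart requires evidence beyond the choices in that game.

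We have treated nature as an indifferent player. The variant in which all levels must respect an objective distribution over her moves is not covered by our results.

\appendix

\section*{Proofs}

\subsection*{Preliminaries}

For $s_i,t_i\in S_i(I)$, let $s_i/_I\,t_i$ be the strategy that agrees with $t_i$ at $I$ and its successors, and with $s_i$ elsewhere. It induces the same play as $t_i$ against profiles in $S_{-i}(I)$, and the same play as $s_i$ against all others. So for every belief $\mu$,
\begin{equation}\label{splice}
U_i(s_i/_I\,t_i,\mu)-U_i(s_i,\mu)=\mu(S_{-i}(I))\,\bigl[U_i(t_i,\mu_I)-U_i(s_i,\mu_I)\bigr],
\end{equation}
where the right side is zero if $\mu(S_{-i}(I))=0$.

Say that $t_i$ \emph{departs} from $s_i$ at $I$ if both reach $I$ and $t_i(I)\neq s_i(I)$. The plays of $(s_i,s_{-i})$ and $(t_i,s_{-i})$ differ if and only if $s_{-i}\in S_{-i}(I)$ for some departure $I$, and they then split at $I$. In particular, the sets $S_{-i}(I)$ of distinct departures are disjoint, and $t_i\in[s_i]$ if and only if there is no departure.

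Given a list $X$ and beliefs $\mu^\ell$ with support $X^\ell$, define
\begin{equation}\label{system}
\bar\beta_i(I)=\mu^{\ell(I)}_I\ \text{ if }\ell(I)\geq1,\qquad
\bar\beta_i(I)=\bar\beta^1_i(I)\ \text{ if }\ell(I)=0 .
\end{equation}
If $I\prec J$, then $\ell(J)\leq\ell(I)$, with equality when $\bar\beta_i(I)(S_{-i}(J))>0$. Hence (\ref{system}) is a belief system, and it follows $X$.

\begin{lem}\label{exist}
(a) Every list has a strong best response. (b) If $\beta^1_i$ has full support, every lexicographic best response to a list is a strong best response to it.
\end{lem}

\noindent\emph{Proof.} (a) Use the belief system (\ref{system}). Start from any strategy and go through the information sets of $i$, predecessors first. If the current strategy $s_i$ is not rational at the next set $I$, replace it by $s_i/_I\,t_i$, where $t_i$ maximizes $U_i(\cdot,\bar\beta_i(I))$ over $S_i(I)$. The new strategy is rational at $I$.

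Let $K$ be a set treated earlier. No action at a predecessor of $K$ has changed, so we may assume that $s_i$ reaches $K$. We claim that $\bar\beta_i(K)(S_{-i}(I))=0$. If $K\prec I$, a positive probability would, by (\ref{splice}), contradict the rationality of $s_i$ at $K$. Otherwise no play passes through both $K$ and $I$. As $s_i$ reaches both, $S_{-i}(K)$ and $S_{-i}(I)$ are then disjoint. By (\ref{splice}), the replacement leaves the expected utility at $K$ unchanged, so rationality at $K$ is preserved.

(b) Let $s_i$ be a lexicographic maximizer for $\mu^{k-1},\dots,\mu^1$ and $\mu^0:=\beta^1_i$. Use (\ref{system}) with these beliefs. Suppose that $s_i$ reaches $I$ and that $t_i\in S_i(I)$ does strictly better under $\bar\beta_i(I)$. By (\ref{splice}), $s_i/_I\,t_i$ ties with $s_i$ under $\mu^m$ for all $m>\ell(I)$ and does strictly better under $\mu^{\ell(I)}$. This is a contradiction.\hfill$\Box$

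\subsection*{Proof of Theorem~\ref{strategies}}

Nonemptiness follows from Lemma~\ref{exist}(a) by induction.

Call an information set of $i$ \emph{initial} if it has no predecessor. For initial $I$ we have $S_i(I)=S_i$, and the sets $S_{-i}(I)$ of distinct initial $I$ are disjoint. Against a profile outside their union, $i$ never moves.

Let $s_i\in\bar L^1_i$. By consistency, for every $t_i$,
\begin{multline*}
U_i(s_i,\beta^1_i)-U_i(t_i,\beta^1_i)\\
=\sum_{I\text{ initial}}\beta^1_i(S_{-i}(I))\bigl[U_i(s_i,\bar\beta^1_i(I))-U_i(t_i,\bar\beta^1_i(I))\bigr]\geq0 .
\end{multline*}
Thus $s_i\in L^1_i$.

Now let $k\geq2$, and let $s_i\in\bar L^k_i$ be justified by $\bar\beta_i$. Pick $s_{-i}\in\bar L^{k-1}_{-i}$. If it reaches no initial set of $i$, every strategy is a best response to it. If it reaches an initial set $I$, then $\ell(I)=k-1$. In that case $\bar\beta_i(I)$ is concentrated on $\bar L^{k-1}_{-i}$, and $s_i$ is optimal against it in $S_i(I)=S_i$. Either way, $s_i\in BR_i(\bar L^{k-1}_{-i})$. By induction, this set is contained in $BR_i(L^{k-1}_{-i})=L^k_i$.\hfill$\Box$

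\subsection*{Proof of Remark~\ref{infinite}}

There are countably many information sets. Strategy sets are compact and metrizable, the sets $S_i(I)$ and $S_{-i}(I)$ are both closed and open, and $U_i$ is jointly continuous when beliefs carry the weak topology. The conditioning requirement says that
\begin{equation}\label{chain}
\bar\beta_i(I)(E)=\bar\beta_i(I)(S_{-i}(J))\,\bar\beta_i(J)(E)
\end{equation}
for all $I\prec J$ and all $E\subseteq S_{-i}(J)$ that are closed and open. So the belief systems that follow a list of closed sets form a compact set. Rationality at $I$ is a closed condition on the pair of strategy and belief system. By induction, all $\bar L^k_i$ are closed, and likewise all $L^k_i$.

Every nonempty closed set is the support of a belief, so (\ref{system}) is available. In the proof of Lemma~\ref{exist}(a), the action at an information set changes only when that set or one of its finitely many predecessors is treated. The strategies therefore converge, and the limit is rational everywhere. The rest of the proof of Theorem~\ref{strategies} is unchanged.\hfill$\Box$

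\subsection*{Proof of Theorem~\ref{strict}}

(a) We show $L^k_i\subseteq\bar L^k_i$ by induction. For nature both sets equal $S_i$. For another player, let $s_i\in L^k_i$ be a best response to $\mu$, where $\mu=\beta^1_i$ if $k=1$, and $\mu$ is concentrated on $L^{k-1}_{-i}=\bar L^{k-1}_{-i}$ otherwise. Use $\mu_I$ wherever it is defined and (\ref{system}) elsewhere. This is a belief system that follows the list of lower levels. Where $\mu_I$ is defined, $s_i$ is rational by (\ref{splice}). At any other $I$, neither $I$ nor its successors offer a choice, because the tree is static. So $s_i$ is rational there too.

(b) Take a player $i$ other than nature and a set $I$ with at least two actions and $S_{-i}(I)\neq S_{-i}$. Fix $s_i\in S_i(I)$. Pass from a profile outside $S_{-i}(I)$ to one inside by changing one action at a time. This yields profiles $s$ and $t$, with $t_i=s_i$, that differ only at one information set $J$ of some $j\neq i$, such that the play of $t$ passes through $I$ and that of $s$ does not. Both plays pass through $J$, and that of $t$ does so strictly before $I$.

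Let $s_i^*$ differ from $s_i$ only at $I$, and put $z^*=z(s_i^*,t_{-i})$. Let $p$ be the probability under $\bar\beta^1_j(J)$ that $t_j$ leads to $z^*$. Since $z(t)\neq z^*$, full support gives $p<1$. Choose $\delta\in(0,1)$ with $(1+\delta)p<1$.

Define payoffs as follows. A player other than nature gets $-3$ if along the play she takes an action prescribed by neither $s$ nor $t$, and $0$ otherwise. If $j$ is not nature, she gets in addition $1$ whenever the play takes the action $s_j(J)$ at $J$, and $1+\delta$ at $z^*$. Every comparison below is either strict or between identical plays. So the argument applies to all payoffs in a neighborhood.

For a player $n\neq j$ other than nature, any strategy either induces the same play as $s_n$ against a given profile or does strictly worse. Hence $s_n\in L^k_n$ for all $k$. Also, no strategy that reaches $I$ and takes the action $s^*_i(I)$ is rational at $I$, whatever the belief. Thus $z^*\notin Z(\bar L^k)$ for all $k$.

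Suppose that $j$ is not nature. Compare any strategy of hers with $t_j$ if it takes the action $t_j(J)$ at $J$, and with $s_j$ otherwise. Against each profile, it induces the same play or does strictly worse. So one of $s_j$ and $t_j$ is a best response to any given belief. These two induce the same play outside $S_{-j}(J)$. On $S_{-j}(J)$, the strategy $s_j$ yields $1$. The strategy $t_j$ yields $(1+\delta)p$ under $\bar\beta^1_j(J)$, yields $0$ against $s_{-j}$, and yields $1+\delta$ when $s_i$ is replaced by $s^*_i$ in $s_{-j}$.

All strategies of nature are available at all levels. It follows by induction that $s\in L^k$ for every $k$, whether or not $j$ is nature. Since $s^*_i$ and $s_i$ induce the same play against $s_{-i}$, we get $s_i^*\in L^k_i$ for $k\geq2$. Therefore $t_j\in L^k_j$, and so $z^*\in Z(L^k)$, for $k\geq3$. Theorem~\ref{strategies} completes the proof.\hfill$\Box$

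\subsection*{Proof of Theorem~\ref{identity}}

Fix a player $i$, a strategy $s_i$ and a list $X$. Let $P$ be the set of utility functions in $\mathbb R^Z$ under which $s_i$ is a lexicographic best response to $X$. Let $Q$ be the set under which it is a strong best response to $X$. Put $Z'=Z(\{s_i\}\times S_{-i})$, let $v$ be the indicator function of $Z'$, and let
\[
C=\{w\in\mathbb R^Z: w(z)>w(z')\text{ for all }z\in Z',\ z'\notin Z'\} .
\]
This is an open cone containing $v$.

\begin{lem}\label{cone}
$Q$ is closed, and $Q+C\subseteq P\subseteq Q$.
\end{lem}

\noindent\emph{Proof.} Conditioning can be written in the form (\ref{chain}), so the belief systems that follow $X$ form a compact set. Rationality is given by weak inequalities. Hence $Q$ is closed. Lemma~\ref{exist}(b) gives $P\subseteq Q$.

Let $u_i\in Q$, with justifying belief system $\bar\beta_i$, and let $w\in C$. For each $\ell$ with $1\leq\ell<k$, enumerate as $J^\ell_1,\dots,J^\ell_{r}$, predecessors first, the information sets $J$ that $s_i$ reaches and that have $\ell(J)=\ell$. Here $r\geq0$ depends on $\ell$. For $\eta>0$, let $\mu^\ell$ be the belief proportional to
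\[
\sum_{q=1}^{r}\eta^q\,\bar\beta_i(J^\ell_q)+\eta^{r+1}\nu^\ell ,
\]
where $\nu^\ell$ is uniform on $X^\ell$. Its support is exactly $X^\ell$.

Take $t_i\notin[s_i]$. Let $D$ be the union of the sets $S_{-i}(I)$ over its departures $I$ from $s_i$. Let $G(\mu)$ be the expected advantage of $s_i$ over $t_i$ under the belief $\mu$ and the utility function $u_i+w$. Outside $D$ the two strategies induce the same play. On $D$, the play of $s_i$ ends in $Z'$ and that of $t_i$ does not. With the rationality of $s_i$ under $u_i$, this gives two facts.
\begin{enumerate}
\item[(i)] If $\mu(D)=0$, then $G(\mu)=0$.
\item[(ii)] If $s_i,t_i\in S_i(J)$ and $\bar\beta_i(J)(D)>0$, then $G(\bar\beta_i(J))>0$.
\end{enumerate}
Let $\ell$ be the largest value of $\ell(I)$ over the departures $I$. For $m>\ell$, the set $X^m$ misses $D$, so $G(\mu^m)=0$.

Suppose that $\ell=0$. Then $\bar\beta_i(I)=(\beta^1_i)_I$ at every departure. By disjointness, full support and (ii),
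\[
G(\beta^1_i)=\sum_{I\text{ departure}}\beta^1_i(S_{-i}(I))\,G(\bar\beta_i(I))>0 .
\]

Suppose that $\ell\geq1$. Some departure is among the sets $J^\ell_q$, so there is a least $q$ with $\bar\beta_i(J^\ell_q)(D)>0$. We claim that $t_i$ reaches $J^\ell_q$. Otherwise it departs at some $I\prec J^\ell_q$. Then $\ell(I)\geq\ell$, and hence $\ell(I)=\ell$. So $I$ comes earlier in the enumeration and has $\bar\beta_i(I)(D)=1$, contrary to the choice of $q$. By (i) and (ii), $G(\mu^\ell)$ is therefore a positive multiple of a polynomial in $\eta$ whose lowest nonzero coefficient is positive. Thus $G(\mu^\ell)>0$ for small $\eta$.

There are finitely many strategies $t_i$, so one $\eta$ works for all of them. Strategies in $[s_i]$ tie with $s_i$ under every belief. Hence $s_i$ is a lexicographic maximizer, and $u_i+w\in P$.\hfill$\Box$

\medskip

If $u_i\in Q$, then $u_i+\epsilon v\in P$ for all $\epsilon>0$. By Lemma~\ref{cone}, $Q$ is therefore the closure of $P$. Taking $X=(\bar L^1_{-i},\dots,\bar L^{k-1}_{-i})$ proves (a).

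For (b), let $u_i$ be interior to $Q$. Then $u_i-\epsilon v\in Q$ for small $\epsilon>0$, so $u_i\in P$. Hence $Q\setminus P$ lies in the boundary $\partial Q$. Next, if $u_i\in Q$, then $u_i+C$ is an open subset of $Q$, so $u_i+\epsilon v$ is interior to $Q$ for every $\epsilon>0$. As $\partial Q\subseteq Q$, each line parallel to $v$ meets $\partial Q$ at most once. By Fubini's theorem, the closed set $\partial Q$ is null.

The set $Q$ depends on $X$ only through which $I$ have $\ell(I)=0$ and through the sets $X^{\ell(I)}\cap S_{-i}(I)$ at the other $I$. So only finitely many sets $Q$ arise as $s_i$ and $X$ vary, although lists can have any length. Let $E_i$ be the union of their boundaries.

The payoffs with $u_i\in E_i$ for some player $i$ other than nature form a closed null set. Outside it, strong and lexicographic best responses coincide for every such player and every list. For nature they always coincide. Induction on $k$ now gives $\bar L^k_i=\Lambda^k_i$.\hfill$\Box$

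\subsection*{Proof of Proposition~\ref{plan}}

(a) Assume the claim for all levels below $k$. For $\ell<k$, every profile in $\bar L^\ell_{-i}$ then induces the same play as $\sigma^\ell_{-i}$ against every strategy of $i$. Take any belief system that follows the list of lower levels. At $I$, it gives the same expected utilities as $\sigma^{\ell(I)}_{-i}$ if $\ell(I)\geq1$, and it equals $\bar\beta^1_i(I)$ otherwise. So it decides $I$, and unwinding (\ref{recursion}) shows that the action selected is $\sigma^k_i(I)$.

A strong best response therefore never departs from $\sigma^k_i$. With Lemma~\ref{exist}(b),
\[
\emptyset\neq\Lambda^k_i\subseteq\bar L^k_i\subseteq[\sigma^k_i].
\]
All members of a plan have the same expected utilities, so the inclusions are equalities.

(b) Consider the differences $U_i(s_i,\mu)-U_i(t_i,\mu)$, over all players and strategies, in which $\mu$ is $\beta^1_i$ or a pure profile. There are finitely many. Choose $0<\gamma\leq M$ so that each nonzero one has absolute value in $[\gamma,M]$. Choose $\varepsilon\in(0,1)$ with $M\varepsilon/(1-\varepsilon)<\gamma$.

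Let $t_i\notin[\sigma^k_i]$. By (a), there is a highest level $\ell$, with $0\leq\ell<k$, against which $\sigma^k_i$ and $t_i$ yield different utilities, and the difference favors $\sigma^k_i$. Under the weighted belief, the advantage of $\sigma^k_i$ is at least
\[
w_\ell\gamma-M\sum_{m<\ell}w_m\geq w_\ell\Bigl(\gamma-\frac{M\varepsilon}{1-\varepsilon}\Bigr)>0 .
\]

(c) We have $L^1=\Lambda^1=\bar L^1$. Suppose that $L^{m-1}=\bar L^{m-1}$. Then $L^m_i$ is the set of best responses to $\sigma^{m-1}_{-i}$, and it contains $[\sigma^m_i]$. If the stated condition fails at $I$, changing the action of $\sigma^m_i$ at $I$ gives a best response outside $[\sigma^m_i]$. If the condition holds, any departure of a best response from $\sigma^m_i$ occurs at a set $I$ reached by $\sigma^{m-1}_{-i}$. This is impossible, since $\sigma^{m-1}_{-i}$ decides $I$. The claim follows by induction on $m$.\hfill$\Box$

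\subsection*{Proof of Theorem~\ref{nash}}

Identify actions with the children they lead to. For a node $h$ of player $i$, let $b(h,s_{-i})$ be her optimal action at $h$ against $s_{-i}$ in the subgame at $h$. It depends only on the actions of other players below $h$. It is unique by regularity, since their actions above $h$ can be changed to reach $h$. At a decision node that is not inner, the optimal action does not depend on beliefs, so $\sigma^k$ never changes there.

\medskip
\noindent\emph{Part (a), any number of players.} Suppose that the action at a node $h$ of $i$ changes in the steps $k\to k+1$ and $k'\to k'+1$, with $k<k'$, and not in between. Then $b(h,\sigma^k_{-i})\neq b(h,\sigma^{k'}_{-i})$. So some action below $h$ changes between levels $k$ and $k'$. The number of changes at $h$ thus exceeds the total number of changes below $h$ by at most one.

List the inner nodes with descendants before ancestors, and let $T_q$ count all changes at the first $q$ of them. Then $T_0=0$ and $T_q\leq2T_{q-1}+1$, so $T_d\leq2^d-1$. Since $\sigma^{k+1}$ is a function of $\sigma^k$, the sequence is constant after its first step without a change, and hence from level $2^d$ on.

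By Theorem~\ref{strategies} and Proposition~\ref{plan}(a), $\sigma^{k+1}_i$ is a best response to $\sigma^k_{-i}$. So the limit is a Nash equilibrium. Its strategies are admissible because $\sigma^k_i\in\Lambda^k_i$.

\medskip
\noindent\emph{Part (a), two players.} For a node $g$ and $A\subseteq\{1,2\}$, an \emph{$A$-step at $g$} transforms a profile $s$ of the subgame at $g$ as follows. A node $h$ of a player $i\in A$ receives the action $b(h,s_{-i})$ if the other player's moves from $g$ to $h$ agree with $s$. All other actions are kept.

Recursion (\ref{recursion}) is the $\{1,2\}$-step at the root. If $m$ moves at $g$, an $A$-step at $g$ acts as an $A$-step at the child $s(g)$, and as an $(A\cap\{m\})$-step at every other child.

Call a step \emph{effective} if it changes something. Let $d(g)$ be the number of inner nodes in the subgame at an inner node $g$. We claim that any sequence of steps at $g$, started with optimal actions at the nodes that are not inner, has at most $2d(g)-1$ effective steps. At the root this gives the bound $2d$.

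Call $i$ \emph{content at $g$} if an $\{i\}$-step at $g$ would change nothing. A step does not change the actions of a content player. Which of her nodes are revised, and to what, depends only on the other player's actions. So if $i\in A$ and an $A$-step leaves the other player's actions unchanged, then $i$ is content afterwards. It follows that, once a player is content, the effective steps change the actions of one player at a time, in alternation. Once both are content, nothing changes again.

We prove the claim by induction on the subgame. Let $m$ move at $g$, and let $j$ be the other player. Call a step a \emph{switch} if it changes the action at $g$ and nothing else. By induction, at most $\sum_c(2d(c)-1)$ effective steps are not switches, where $c$ ranges over the inner children of $g$.

After the first switch, $m$ is content at $g$. So for each later switch, the preceding effective step changed only actions of $j$. These lie in the subgame at the chosen child $c$. Hence $c$ is inner, and $j$ is then content at $c$. The switch has $m\in A$ and changes nothing in that subgame, so $m$ is content at $c$ as well. The preceding effective step was therefore the last ever to change the subgame at $c$. Thus distinct later switches correspond to distinct inner children. The number of effective steps is at most
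\[
1+\sum_c\bigl[(2d(c)-1)+1\bigr]=2d(g)-1 .
\]

\medskip
\noindent\emph{Part (b).} In a finite game, every admissible strategy is a best response to some full-support belief on $S_{-i}$ (Pearce, 1984, Lemma~4, with the opponents treated as one player). Let $\mu$ be such a belief for $s_i$. We first replace it by a pure profile, by an argument of a kind familiar from Battigalli (1997) and Ben-Porath (1997).

For any node $h$, let $V(h)$ be the highest expected utility of $i$ in the subgame at $h$, under $\mu$ conditioned on the opponents reaching $h$. At an opponent's node, $V$ is a weighted average of its values at the children. At a node of $i$, it is their maximum. By (\ref{splice}), $s_i$ picks a maximizing child at each of her nodes that it reaches.

Define $t_{-i}$ as follows. At an opponent's node reached by $s_i$, it picks a child with the largest $V$. At any other node of an opponent, it picks a child with the smallest $V$. Let $V'(h)$ be the highest utility of $i$ against $t_{-i}$ in the subgame at $h$. Induction from the leaves gives $V'\leq V$ at the nodes not reached by $s_i$, and $V'\geq V$ at those reached by $s_i$. Hence $s_i(h)=b(h,t_{-i})$ at every node $h$ of $i$ that $s_i$ reaches.

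Let $\beta^1_i$ arise from $t_{-i}$ by independent trembles at all opponents' nodes, with positive probability on every action. Conditioning on reaching $h$ does not affect the actions below $h$. Since $b(h,t_{-i})$ is strictly optimal, small enough trembles make $\bar\beta^1_i(h)$ decide $h$ in its favor, at every node $h$ of $i$. Do this for each player. The game is then regular, and $\sigma^1_i\in[s_i]$ for all $i$.

Finally, suppose that $\sigma^k_i\in[s_i]$ for all $i$, and let $h$ be a node of $i$ reached by $s_i$. If $s_{-i}$ does not reach $h$, then (\ref{recursion}) keeps the action $s_i(h)$. Otherwise $h$ is on the equilibrium path, and $a(h,\sigma^k_{-i})=a(h,s_{-i})=s_i(h)$. So $\sigma^{k+1}_i\in[s_i]$, and Proposition~\ref{plan}(a) gives the result.\hfill$\Box$

\end{document}
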